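# The Best Unbiased Backward Pass for a Particle Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

A stop-gradient correction to the weights lets automatic differentiation estimate the score function from an unmodified particle filter. We ask which correction of this kind is best. For mixing models, with the number of particles at least proportional to the sequence length, we find the exact leading-order error of the best backward pass that makes no new calls to the model and keeps the derivative of the likelihood estimate unbiased. The existing correction can miss this optimum by an arbitrarily large factor. The optimum is attained by adding one scalar, equal to zero on the forward pass, and no consistent choice of resampling scheme improves on it. The same quantity is the unavoidable bias of the Hessian. For a memoryless model whose log-likelihood estimate has unit variance, it equals $1/e$ times the missing information.

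## 1 Introduction

A particle filter with $N$ particles and $T$ time steps returns an unbiased estimate $\hat Z$ of the marginal likelihood $Z$. Ścibior and Wood (2021) showed that after a stop-gradient correction to the resampled weights, automatic differentiation (AD) of $\log\hat Z$ returns the score estimator of Poyiadjis et al. (2011). Their differentiable particle filter (DPF) has three attractive properties. The forward pass is unchanged, the model is called only where the forward pass already called it, and the derivative of $\hat Z$ is unbiased.

Its drawback is a variance of order $T^2/N$. The known remedies, reviewed in Section 6, each give up one of the three properties. Yet many other expressions evaluate to $\hat Z$ and keep all three. It is natural to ask which of them is best, and how good it is.

In this work we answer both questions. To describe the answer, suppose that each time step contributes $\sigma^2/N$ to the variance of $\log\hat Z$. As a fraction of the missing information, the likelihood-weighted squared error of the score estimate is then

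$$
\Phi(\lambda T/N),\qquad \Phi(\Lambda)=1-\frac{1-e^{-\Lambda}}{\Lambda},
$$

where the rate $\lambda$ depends on the correction. DPF with multinomial resampling has $\lambda=1+\sigma^2$. The correction in Algorithm 1 has $\lambda=\sigma^2$ with a constant baseline, and a rate $\lambda^\star\le\sigma^2$ with a look-ahead baseline.

Our main result is that no unbiased backward pass beats $\lambda^\star$. This holds even if the pass does arbitrary computation on everything the forward pass recorded, and even if the resampling scheme is replaced. In Section 4 we deduce that the observed information is overestimated by exactly the same amount.

## 2 Preliminaries

### 2.1 Particle filters

We take $\theta$ to be scalar, which covers directional derivatives, and write $\partial=\partial_\theta$. The initial state $x_0$ is fixed. Let $p_t(x,x')=p_\theta(x',y_t\mid x)$, and let $q_t(x,x')$ be a proposal density that carries no gradient. Put

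$$
w_t=p_t/q_t,\qquad \psi_t=\partial\log p_t,\qquad S_t=\sum_{j\le t}\psi_j(x_{j-1},x_j).
$$

Write $Z_t=p_\theta(y_{1:t})$ and let $\pi_t$ be the law of $x_{1:t}$ given $y_{1:t}$. We drop the index when $t=T$. The score is $g=\partial\log Z=\pi(S_T)$.

At each step the filter draws ancestors $a_t^{1:N}$, samples $x_t^i\sim q_t(x_{t-1}^{a_t^i},\cdot)$ independently, and computes weights $w_t^i$ with normalized values $\bar w_t^i$. It sets $\hat Z_t=\prod_{j\le t}\frac1N\sum_iw_j^i$.

Let $\hat\pi_t$ be the weighted empirical measure of the ancestral lineages, and $\hat\pi_t^+$ the equally weighted one after the next resampling. The corresponding $\sigma$-fields are $\mathcal F_t\subset\mathcal F_t^+$. We use the standard identity $\mathbb E[\hat Z_t\hat\pi_t(f)]=Z_t\pi_t(f)$ (Del Moral, 2004).

**Assumption 1.** There are a constant $K$ and probability densities $\nu_t$ such that

$$
K^{-1}\nu_t(x')\le q_t(x,x')\le K\nu_t(x'),\qquad K^{-1}\le w_t\le K,
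$$

and $|\psi_t|\le K$ in a neighborhood of $\theta$.

We call a resampling scheme *consistent* if, given $\mathcal F_t$, the variable $\hat\pi_t^+(f)$ has mean $\hat\pi_t(f)$ and variance at most $K\|f\|_\infty^2/N$. This includes multinomial, residual and stratified resampling, with or without sorting the particles.

Throughout, $T\to\infty$ and $N\ge T/\tau$ for a fixed $\tau$. Remainders are uniform over such $N$ and over models satisfying Assumption 1 with a given $K$.

### 2.2 Backward passes

The stop-gradient operator $\bot$ keeps the value of its argument and discards its derivatives. We read an expression containing $\bot$ as a function of a live parameter $\theta'$, with the samples and all stopped terms frozen at $\theta$. AD returns its derivatives at $\theta'=\theta$.

The *tape* consists of the particles, the ancestors, and the values and $\theta$-derivatives of $p_t$ and $q_t$ at each parent–child pair. A *backward pass* is any measurable function $\hat g$ of the tape. Every stop-gradient correction that makes no new model calls defines one. The pass is *unbiased* if $\mathbb E[\hat Z\hat g]=\partial Z$.

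Let $\tilde{\mathbb E}[X]=\mathbb E[X\hat Z/Z]$. This is the law of the filter at stationarity in particle MCMC (Andrieu et al., 2010). Unbiasedness says that $\tilde{\mathbb E}\hat g=g$, so we measure a pass by its *risk*

$$
\mathcal R(\hat g)=\tilde{\mathbb E}(\hat g-g)^2 .
$$

Section 4.2 treats the unweighted mean squared error.

### 2.3 Missing information and its rate of loss

Define

$$
U_t=\mathbb E_\pi[S_T\mid x_{1:t}]-g,\qquad d_t=U_t-U_{t-1},\qquad I_t=\pi(d_t^2).
$$

The sum $\sum_tI_t=\operatorname{Var}_\pi(S_T)$ is the missing information in Louis' identity. The look-ahead function and look-ahead weight are

$$
\beta_t(x)=\frac{p_\theta(y_{t+1:T}\mid x_t=x)}{p_\theta(y_{t+1:T}\mid y_{1:t})},\qquad V_t=\frac{Z_{t-1}}{Z_t}\,w_t\beta_t .
$$

Let $\eta_t=\pi_{t-1}\otimes q_t$. For baseline functions $b=(b_t(x_t))_t$, put

$$
\lambda_t(b)=\eta_t\big((V_t-b_{t-1})^2\big),\qquad
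\kappa_t(b)=\exp\Big(-\frac1N\sum_{j>t}\lambda_j(b)\Big),
$$

$$
\mathcal L(b)=\sum_{t=1}^TI_t\big(1-\kappa_t(b)\big).
$$

We need only three choices of $b$. With $\sigma_t^2=\operatorname{Var}_{\eta_t}(V_t)$,

$$
\lambda_t(0)=1+\sigma_t^2,\qquad\lambda_t(1)=\sigma_t^2,\qquad\lambda_t(\beta)=\sigma_t^2-\operatorname{Var}_{\pi_{t-1}}(\beta_{t-1}).
$$

Under multinomial resampling, $N^{-1}\sum_t\sigma_t^2$ is the variance in the central limit theorem for $\log\hat Z$ (Bérard et al., 2014). When $I_t=I$ and $\lambda_t(b)=\lambda$ are positive constants, $\mathcal L(b)\sim TI\,\Phi(\lambda T/N)$.

## 3 Method

We state the results here and prove them in the supplementary materials.

### 3.1 A better correction

Resampling changes the average accumulated gradient by a random amount with mean zero. Algorithm 1 records this change in a scalar $Y_t$ and subtracts it at the end. Its inputs are positive baselines $b_t$ and constants $k_t$, which are fixed before the run and carry no gradient.

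**Algorithm 1.** Start from $\bar v_0^i=1/N$, $\hat Z_0^{\rm DPF}=1$ and $Y_0=0$. For $t=1,\dots,T$:

1. Draw $a_t^{1:N}$ from the weights $\bot(\bar v_{t-1}^{1:N})$ and set $\tilde v_t^i=\frac1N\,\bar v_{t-1}^{a_t^i}/\bot(\bar v_{t-1}^{a_t^i})$.
2. **(New.)** Set $B_t^-=\sum_i\bar v_{t-1}^ib_{t-1}(x_{t-1}^i)$ and $B_t^+=\sum_i\tilde v_t^ib_{t-1}(x_{t-1}^{a_t^i})$, and update
$$
A_t=\bot(B_t^+/B_t^-),\qquad Y_t=A_tY_{t-1}+k_t\hat Z_{t-1}^{\rm DPF}\,(B_t^+-A_tB_t^-).
$$
3. Sample $x_t^{1:N}$ and set $v_t^i=\tilde v_t^iw_t^i$, $\ \bar v_t^i=v_t^i/\sum_jv_t^j$ and $\hat Z_t^{\rm DPF}=\hat Z_{t-1}^{\rm DPF}\sum_iv_t^i$.

Return $\hat Z_T^{\rm DPF}-Y_T$. The score estimate $\hat g$ is the AD derivative of its logarithm.

Without step 2 this is DPF. The extra step costs $O(N)$ operations. For $b=1$ it reduces to $Y_t=Y_{t-1}+k_t\hat Z_{t-1}^{\rm DPF}(\sum_i\tilde v_t^i-1)$.

**Proposition 1.** *Algorithm 1 evaluates to $\hat Z$ on the forward pass. Suppose the weights, $b_t$ and $1/b_t$ are bounded, and the first $n$ derivatives of $\log p_t$ are bounded near $\theta$. Then for any constants $k_t$, the $n$-th AD derivative of the output is unbiased for $\partial^nZ$.*

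**Theorem 1.** *Under Assumption 1 and multinomial resampling,*

$$
\mathcal R(\hat g_{\rm DPF})=\mathcal L(0)+o(T^2/N).
$$

*Let $b=1$ or $b=\beta$, and run Algorithm 1 with $k_t=r_t\,\kappa_t(b)Z/Z_{t-1}$, where $|r_t-1|\le\delta\le1$. Then, up to $o(T^2/N)$,*

$$
\mathcal L(b)\ \le\ \mathcal R(\hat g)\ \le\ \mathcal L(b)+\delta^2\big(\mathcal L(0)-\mathcal L(b)\big).
$$

Exact constants therefore give risk $\mathcal L(b)$. As with other baselines, the constants can be estimated from independent runs without introducing bias. A relative error of 30% forfeits at most 9% of the gain over DPF.

### 3.2 No backward pass does better

A lower bound must ask for unbiasedness on more than one model, since otherwise the constant $\hat g=g$ would qualify. We ask for it on models that differ from the given one only through an extra state coordinate.

Append to the state a coordinate $z_t\in[0,1]\times(\mathbb R/2\mathbb Z)$, a space of area 2. An *extension* replaces $p_t$ and $q_t$ by

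$$
p_t\,\mathbf 1\{z_t\in E_t\}\qquad\text{and}\qquad q_t\,\mathbf 1\{z_t\in E_t\}.
$$

The sets $E_t=E_t(x_{t-1},z_{t-1},x_t)$ must be independent of $\theta$, make the new proposal a probability density, and all contain a common set of area $1/4$. Extensions thus have the original weight functions and satisfy a uniform Doeblin condition. The resampling scheme ignores $z$.

An extension is *neutral* if every $E_t$ has area 1. It then leaves $Z$, $g$ and the law of the $x$-particles and their ancestors unchanged.

A backward pass is *valid* if it is unbiased on every extension and, for the given $N$ and $T$, $\mathbb E\hat g^2$ is bounded over extensions. It may be tuned with full knowledge of the original model. DPF and Algorithm 1 are valid by Proposition 1.

**Theorem 2.** *Under Assumption 1 and any consistent resampling scheme, every valid backward pass satisfies*

$$
\sup_{\text{neutral extensions}}\mathcal R(\hat g)\ \ge\ \mathcal L(\beta)-o(T^2/N),
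$$

*where the remainder does not depend on the pass. Algorithm 1 attains this bound with $b=\beta$, $r_t=1$ and multinomial resampling.*

If the pass does not inspect $z$, the supremum is simply its risk on the original model. For such passes, which include every correction computed from weights and ancestors alone, the bound holds at each individual model.

The rate $\lambda_t(\beta)$ vanishes only when $q_t$ is the smoothing kernel $p_\theta(x_t\mid x_{t-1},y_{t:T})$. If $\lambda_t(\beta)$ and $I_t$ are bounded away from zero, an error of order $T^2/N$ is unavoidable.

## 4 Extensions

### 4.1 Higher-order derivatives

Let $\hat H$ estimate $\partial^2\log Z$. The pair $(\hat g,\hat H)$ is *unbiased to second order* if $\hat g$ is unbiased and $\mathbb E[\hat Z(\hat H+\hat g^2)]=\partial^2Z$. Repeated AD of DPF or Algorithm 1 has this property under the conditions of Proposition 1. Since $\partial^2Z/Z=\partial^2\log Z+g^2$, we obtain the following exact identity.

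**Corollary 1.** *Every pair that is unbiased to second order satisfies*

$$
\tilde{\mathbb E}[-\hat H]=-\partial^2\log Z+\mathcal R(\hat g).
$$

To leading order, DPF with multinomial resampling therefore overstates the observed information by $\mathcal L(0)$. The smallest overstatement possible for a valid pass that is unbiased to second order is $\mathcal L(\beta)$, in the sense of Theorem 2. When $N$ is proportional to $T$, this is in general of the same order as the information itself, although $\log\hat Z$ is accurate to $O(1)$.

### 4.2 Unweighted error

**Corollary 2.** *If $T/N\to0$, Theorems 1 and 2 also hold with $\mathbb E(\hat g-g)^2$ in place of $\mathcal R(\hat g)$, and*

$$
\mathcal L(b)=\frac1N\sum_{s<t}I_s\lambda_t(b)+o(T^2/N).
$$

## 5 Example

Take $x_t\in\{-1,1\}$, a uniform proposal, and $p_t(x,x')=(1+cx')e^{\theta x'}/(2\cosh\theta)$ at $\theta=0$, with $0<c<1$. This model is memoryless, so $\beta=1$ and the constant baseline is optimal. Here $\sigma_t^2=c^2$ and $I_t=1-c^2$.

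The table gives the limiting risk as a fraction of the missing information for $c=1/3$. Its entries are values of $\Phi$, not simulations.

| $T/N$ | Limiting variance of $\log\hat Z$ | DPF | Algorithm 1 and lower bound |
|---|---|---|---|
| 0.09 | 0.01 | 0.048 | 0.005 |
| 0.9 | 0.1 | 0.368 | 0.048 |
| 9 | 1 | 0.900 | $1/e\approx0.368$ |

As $T/N\to0$ the ratio of the two risks tends to $(1+c^2)/c^2$, which is unbounded as the observations become less informative.

## 6 Related Work

Poyiadjis et al. (2011) proved that the large-$N$ variance of their path-space estimator grows at least quadratically in $T$. Theorem 1 gives its leading-order error down to $N\propto T$, and Theorem 2 gives a sharp bound for all valid passes. Bérard et al. (2014) studied $\hat Z$ in this regime. The exponential form of $\mathcal L(0)$ agrees with the coalescent limit of particle genealogies (Koskela et al., 2020), which we do not use.

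Variance linear in $T$ can be obtained by evaluating the transition density at new pairs of particles (Poyiadjis et al., 2011; Olsson and Westerborn, 2017) or by coupling the forward moves (Dau and Chopin, 2023). Fixed-lag smoothing (Olsson et al., 2008) and discounting (Tan et al., 2024) instead give up unbiasedness. None of these is a valid backward pass.

The closest relative of Algorithm 1 is renormalization of the corrected weights, as in the before-resampling estimator of Tan et al. (2024). For the gradient, this corresponds to $b=1$ and $k_t=\hat Z/\hat Z_{t-1}$. These constants depend on the future of the run, so Proposition 1 does not apply. Splitting the error into resampling and mutation parts is classical (Del Moral, 2004). For fixed $T$, sorting the particles on the forward pass can remove the first part asymptotically (Gerber et al., 2019; Webber, 2019).

Our lower bound follows the method of Bhattacharyya (1946) and Barankin (1949). Corollary 2 is analogous to the Cramér–Rao bounds for history-dependent decision processes that are attained by doubly robust estimators (Jiang and Li, 2016; Kallus and Uehara, 2020). Those concern independent trajectories at a fixed horizon. To reach the sharp bound for an interacting system with $N\propto T$, we use derivatives of the likelihood ratio of unbounded order.

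## 7 Discussion

Resampling noise can be removed from the gradient on the backward pass, so for this purpose nothing is lost by leaving the resampling step alone. The noise from sampling the proposal cannot be removed, because a valid pass must treat a chance correlation between old gradients and new weights as if it were real.

Our results assume strong mixing, resampling at every step and $T=O(N)$. Attaining the optimum requires model-dependent constants and, in general, the look-ahead function. The lower bound does not cover passes that use structure the extensions lack, such as a known smooth transition density. We leave adaptive resampling and the cost of learning the baselines for future work.

## References

- C. Andrieu, A. Doucet, R. Holenstein (2010). Particle Markov chain Monte Carlo methods. *JRSS B*.
- E. Barankin (1949). Locally best unbiased estimates. *Ann. Math. Statist.*
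- J. Bérard, P. Del Moral, A. Doucet (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.*
- A. Bhattacharyya (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*.
- H.-D. Dau, N. Chopin (2023). On backward smoothing algorithms. *Ann. Statist.*
- P. Del Moral (2004). *Feynman–Kac Formulae*. Springer.
- M. Gerber, N. Chopin, N. Whiteley (2019). Negative association, ordering and convergence of resampling methods. *Ann. Statist.*
- N. Jiang, L. Li (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- N. Kallus, M. Uehara (2020). Statistically efficient off-policy policy gradients. *ICML*.
- J. Koskela, P. Jenkins, A. Johansen, D. Spanò (2020). Asymptotic genealogies of interacting particle systems with an application to sequential Monte Carlo. *Ann. Statist.*
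- J. Olsson, O. Cappé, R. Douc, É. Moulines (2008). Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. *Bernoulli*.
- J. Olsson, J. Westerborn (2017). Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. *Bernoulli*.
- G. Poyiadjis, A. Doucet, S. Singh (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*.
- A. Ścibior, F. Wood (2021). Differentiable particle filtering without modifying the forward pass. arXiv:2106.10314.
- A. Svensson, F. Lindsten, T. Schön (2018). Learning nonlinear state-space models using smooth particle-filter-based likelihood approximations. *IFAC SYSID*.
- K. Tan, A. Abkemeier, K. He, G. Hooker, E. Ionides (2024). Automatic differentiation for inference on partially observed Markov process models. arXiv:2407.03085.
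- R. Webber (2019). Unifying sequential Monte Carlo with resampling matrices. arXiv:1903.12583.

---

# Supplementary Materials

## A Detailed derivations

### A.1 Unbiasedness of all derivatives

We prove Proposition 1. At $\theta'=\theta$ we have $B_t^+=A_tB_t^-$, so $Y_T=0$ and the output is $\hat Z$. For general $\theta'$, induction on $t$ gives

$$
\hat Z_t^{\rm DPF}\bar v_t^i=\hat Z_t\bar w_t^i\prod_{j\le t}\frac{p_j^{\theta'}}{p_j^{\theta}},\tag{1}
$$

with the product evaluated along lineage $i$. Hence $\mathbb E\hat Z_T^{\rm DPF}=Z(\theta')$. This reweighting identity is known (Svensson et al., 2018; Ścibior and Wood, 2021).

Unbiased resampling gives $\mathbb E[B_t^+\mid\mathcal F_{t-1}]=B_t^-$ for every $\theta'$, and in particular $\mathbb E[A_t\mid\mathcal F_{t-1}]=1$. So $Y_t$ is a martingale with mean zero for every $\theta'$. The first $n$ derivatives of the output are bounded near $\theta$, so they commute with the expectation. ∎

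### A.2 The gradient computed by Algorithm 1

By (1), $\partial\log\bar v_{t-1}^i=S_{t-1}^i-\hat\pi_{t-1}(S_{t-1})$. Write $b=b_{t-1}$ and $\bar S=\hat\pi_{t-1}(bS_{t-1})/\hat\pi_{t-1}(b)$. The expression $B_t^+-A_tB_t^-$ has value zero and derivative

$$
\hat\pi_{t-1}^+(bS_{t-1})-A_t\hat\pi_{t-1}(bS_{t-1})=\hat\pi^+_{t-1}\big(b(S_{t-1}-\bar S)\big).
$$

Therefore

$$
\partial Y_t=A_t\,\partial Y_{t-1}+k_t\hat Z_{t-1}\,\hat\pi_{t-1}^+\big(b(S_{t-1}-\bar S)\big),\qquad \hat g=\hat\pi_T(S_T)-\frac{\partial Y_T}{\hat Z}.\tag{2}
$$

## B Proofs

Constants $C$ depend only on $K$, $\tau$ and the order of the moment being bounded. Norms $\|\cdot\|_p$ refer to $\tilde{\mathbb E}$. We write $X\simeq X'$ if $\|X-X'\|_p\to0$ for every finite $p$, uniformly in $t$. We also write $\Delta X_t=X_t-X_{t-1}$.

### B.1 Averaging

In this subsection the resampling scheme is any consistent one.

Assumption 1 gives $K^{-2}\nu_t\le p_t(x,\cdot)\le K^2\nu_t$. Hence $\beta_t$ and $V_t$ lie in $[1/C,C]$. Under each $\pi_t$ the path is a Markov chain, and each of its kernels dominates $K^{-4}$ times a probability measure. It therefore forgets its past at rate $\rho=1-K^{-4}$.

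It follows that $U_t-S_t$ is a function of $x_t$ with oscillation at most $C$. The increment $d_t$ is a function of $(x_{t-1},x_t)$ bounded by a constant $C_0$.

Define

$$
u_t=\frac{U_t}{\sqrt T},\qquad n_t=\pi(u_t^2)=\frac1T\sum_{s\le t}I_s,\qquad
M_t=\frac{\hat Z_t}{Z_t}\hat\pi_t(\beta_t),\qquad m_t=\frac{\hat\pi_t(\beta_tu_t)}{\hat\pi_t(\beta_t)}.
$$

We have $\int q_tV_t\,dx_t=\beta_{t-1}$ and $\int q_tV_tu_t\,dx_t=\beta_{t-1}u_{t-1}$, so $M_t$ and $M_tm_t$ are martingales under $\mathbb E$. Since $M_T=\hat Z/Z$, the weighted law has density $M_t$ on $\mathcal F_t$. Thus $m_t$ is a martingale under $\tilde{\mathbb E}$, with $m_0=0$ and $m_T=(\hat g_{\rm DPF}-g)/\sqrt T$. The one-step density is

$$
L_t=\frac{M_t}{M_{t-1}}=\frac{N^{-1}\sum_iV_t^i}{\hat\pi_{t-1}(\beta_{t-1})}\in[1/C,C].
$$

For a function $f$ of $x_{1:t}$, unbiasedness of the filter gives

$$
\tilde{\mathbb E}\big[\hat\pi_t(\beta_tf)/\hat\pi_t(\beta_t)\big]=\pi(f).\tag{3}
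$$

The next lemma says that, within the particle cloud, the accumulated gradient is asymptotically independent of the current state.

**Lemma 1.** *For every $p\ge1$, $\tilde{\mathbb E}\hat\pi_t(|u_t|^p)\le C$ and $\tilde{\mathbb E}\hat\pi_t^+(|u_t|^p)\le C$. For $k\in\{0,1,2\}$, uniformly over functions $\varphi(x_t)$ bounded by a given constant,*

$$
\hat\pi_t(\varphi u_t^k)\simeq\hat\pi_t^+(\varphi u_t^k)\simeq\pi_t(\varphi)\,\hat\pi_t(u_t^k).
$$

*In particular $m_t\simeq\hat\pi_t(u_t)$ and $\tilde{\mathbb E}\hat\pi_t(u_t^2)=n_t+o(1)$.*

*Proof.* Azuma's inequality gives $\pi(|u_t|^p)\le C$. The first moment bound then follows from (3). The second follows from unbiased resampling and $L_{t+1}\le C$.

By these bounds and truncation, it suffices to prove convergence in $L^1$ with $u^k$ replaced by a fixed bounded Lipschitz function $f(u)$. Fix a lag $l$ and let $s=\max(t-l,0)$. Replacing $f(u_t)$ by $f(u_s)$ costs $O(l/\sqrt T)$.

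Let $\pi'$ be the probability measure proportional to $\hat\pi_s(dx_{1:s})\prod_{s<j\le t}p_j$. Given $\mathcal F_s$, each resampling or sampling step adds an $L^2$ error $C/\sqrt N$ on test functions bounded by one. Each reweighting multiplies the worst such error by at most $C$. The weighted law has conditional density at most $C^{l+1}$ over these steps. Hence both $\hat\pi_t$ and $\hat\pi_t^+$ integrate $\varphi f(u_s)$ to within $O_l(N^{-1/2})$ of $\pi'(\varphi f(u_s))$ in $\|\cdot\|_1$.

The conditional law of $x_t$ given $x_{1:s}$ is the same under $\pi'$ and $\pi_t$. By forgetting,

$$
\pi'(\varphi f(u_s))=\pi_t(\varphi)\,\pi'(f(u_s))+O(\rho^l),
$$

with no error if $s=0$. Applying the same estimates with $\varphi=1$, the total error is $O(l/\sqrt T+\rho^l)+O_l(N^{-1/2})$. Let $T\to\infty$ and then $l\to\infty$. The last two claims follow from the choice $\varphi=\beta_t$ and (3). ∎

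**Lemma 2.** *Let $(X^i,W^i)$, $i\le N$, be independent centered pairs with $|W^i|\le C$ and averages $\bar X,\bar W$. Put $\chi^2=N^{-1}\sum_i\mathbb E(X^i)^2$. Then $\mathbb E\bar X^2=\chi^2/N$ and $\mathbb E[\bar X^2|\bar W|]\le C\chi^2N^{-3/2}$.*

*Proof.* In the expansion of $\mathbb E[\bar X^2\bar W^2]$, a term vanishes if some index occurs exactly once. The remaining terms sum to at most $C\chi^2/N^2$. Apply Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 1

Let $G_t=\partial Y_t/(ZM_t\sqrt T)$, so that $(\hat g-g)/\sqrt T=m_T-G_T$. At step $t$, abbreviate

$$
b=b_{t-1},\qquad\hat b=\hat\pi_{t-1}(b),\qquad\hat\beta=\hat\pi_{t-1}(\beta_{t-1}),
$$

and write $\lambda_t,\kappa_t$ for $\lambda_t(b),\kappa_t(b)$. By the definition of $m_t$ and by (2),

$$
\Delta m_t=\frac1{NL_t}\sum_i\xi^i,\qquad\Delta G_t=\frac1{NL_t}\sum_i\zeta^i,
$$

where $\xi^i$ and $\zeta^i$ are the values on lineage $i$ of

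$$
\xi=\frac{V_t(u_t-m_{t-1})}{\hat\beta},\qquad
\zeta=G_{t-1}\Big(\frac b{\hat b}-\frac{V_t}{\hat\beta}\Big)+r_t\kappa_t\frac{b\,(S_{t-1}-\bar S)}{\hat\beta\sqrt T}.
$$

Given $\mathcal F_{t-1}$, under $\mathbb E$ the lineages are i.i.d. with law $\hat\eta=\hat\pi_{t-1}\otimes q_t$, and $\hat\eta(\xi)=\hat\eta(\zeta)=0$. So $G_t$ is also a martingale under $\tilde{\mathbb E}$.

**Moments.** For $p\ge2$, the Marcinkiewicz–Zygmund inequality and Lemma 1 give

$$
\|\Delta m_t\|_p^2\le C/N,\qquad\|\Delta G_t\|_p^2\le C(1+\|G_{t-1}\|_p^2)/N.
$$

Burkholder's and Gronwall's inequalities then give

$$
\|m_t\|_p^2+\|G_t\|_p^2\le CT/N.\tag{4}
$$

**Increments.** By Lemma 1, $\hat\beta\simeq\hat b\simeq1$ and $\hat\pi_{t-1}(bu_{t-1})/\hat b\simeq m_{t-1}$. Put $u^\circ=u_{t-1}-m_{t-1}$. Since $d_t$ is bounded and $S_{t-1}-U_{t-1}$ has bounded oscillation, we may replace $\xi$ and $\zeta$ by

$$
V_tu^\circ\qquad\text{and}\qquad G_{t-1}(b-V_t)+r_t\kappa_t\,b\,u^\circ,
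$$

with errors whose $L^2(\hat\eta)$ norms are $\simeq0$. For bounded $\varphi(x_{t-1},x_t)$, integrating out $x_t$ and applying Lemma 1 gives

$$
\hat\eta(\varphi)\simeq\eta_t(\varphi),\qquad\hat\eta(\varphi u^\circ)\simeq0,\qquad\tilde{\mathbb E}\,\hat\eta\big(\varphi\,(u^\circ)^2\big)=\eta_t(\varphi)\,\omega_{t-1}+o(1).
$$

Here $\omega_t=n_t-\tilde{\mathbb E}m_t^2$, which is nonnegative by (3) and Jensen's inequality.

For both baselines, $\gamma_t:=\eta_t(b^2)$ equals $\eta_t(bV_t)$, so $\eta_t(V_t^2)=\lambda_t+\gamma_t$. Conditionally on $\mathcal F_{t-1}$ we have $\tilde{\mathbb E}(\bar X/L_t)^2=\mathbb E[\bar X^2/L_t]$, and $|1/L_t-1|\le C|L_t-1|$. Apply Lemma 2 with $W=V_t/\hat\beta-1$ and $X=\xi,\ \zeta,\ \xi+\zeta$ in turn. This gives

$$
\begin{aligned}
N\,\tilde{\mathbb E}(\Delta m_t)^2&=(\lambda_t+\gamma_t)\,\omega_{t-1}+o(1),\\
N\,\tilde{\mathbb E}[\Delta m_t\Delta G_t]&=r_t\kappa_t\gamma_t\,\omega_{t-1}+o(1),\\
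N\,\tilde{\mathbb E}(\Delta G_t)^2&=\lambda_t\,\tilde{\mathbb E}G_{t-1}^2+r_t^2\kappa_t^2\gamma_t\,\omega_{t-1}+o(1).
\end{aligned}
$$

**Summation.** Let $Q_t=\kappa_t\gamma_t\omega_{t-1}/N\ge0$. Note that $\kappa_{t-1}=\kappa_te^{-\lambda_t/N}$, $\kappa_T=1$ and $\kappa_t\ge1/C$. Up to $o(1/N)$, the three lines above say that

$$
\Delta(\kappa_t\omega_t)=\frac{\kappa_tI_t}T-Q_t,\qquad
\Delta\,\tilde{\mathbb E}[m_tG_t]=r_tQ_t,\qquad
\Delta\big(\tilde{\mathbb E}G_t^2/\kappa_t\big)=r_t^2Q_t.
$$

Summing over $t$,

$$
\frac{\mathcal R(\hat g)}T=n_T-\omega_T-2\tilde{\mathbb E}[m_TG_T]+\tilde{\mathbb E}G_T^2
=\frac{\mathcal L(b)}T+\sum_t(1-r_t)^2Q_t+o(T/N).\tag{5}
$$

For DPF we have $G_t=0$. The first recursion alone, with $\lambda_t=\eta_t(V_t^2)$ and $\gamma_t=0$, gives $\mathcal R(\hat g_{\rm DPF})=\mathcal L(0)+o(T^2/N)$. DPF is also the case $r_t=0$ of (5), so

$$
T\sum_tQ_t=\mathcal L(0)-\mathcal L(b)+o(T^2/N).
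$$

Substituting this in (5) completes the proof. ∎

### B.3 Proof of Theorem 2

Attainment follows from Theorem 1, because Algorithm 1 ignores $z$. For the lower bound we construct a statistic whose covariance with every valid pass is the same.

Put $h_t=V_t-\beta_{t-1}$, which is bounded and satisfies $\int q_th_t\,dx_t=0$. Write $\lambda_t=\lambda_t(\beta)=\eta_t(h_t^2)$ and $\bar h_t=N^{-1}\sum_ih_t^i$. Define

$$
D_0=0,\qquad\Delta D_t=\frac1N\sum_ih_t^i\big(u_{t-1}^{a_t^i}-D_{t-1}\big).
$$

Let $d_s^{t,i}$ be the value of $d_s$ on the lineage of particle $i$ at time $t$. Solving the recursion gives

$$
D_T=\frac1{N\sqrt T}\sum_{s<t}\Big(\sum_ih_t^id_s^{t,i}\Big)\prod_{j>t}(1-\bar h_j).\tag{6}
$$

Let $\mathcal T$ denote the $x$-particles and their ancestors.

**Step 1: models with one bit of memory.** Fix $s<t$ and $\epsilon=(\epsilon_t,\dots,\epsilon_T)$ with $|\epsilon_jh_j|\le1/4$. Give each particle a bit $\alpha_j\in\{-1,1\}$, with $\alpha_0=1$. Propose $x_j$ from the density $q_j\ell_j$, where

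$$
\ell_j=1\ \ (j<t),\qquad\ell_t=1+\epsilon_th_t\alpha_{t-1},\qquad\ell_j=1+\epsilon_jh_j\ \ (j>t).
$$

Then draw $\alpha_j$ with mean $\mu_j$, where $\mu_s=d_s/(2C_0)$ and $\mu_j=\alpha_{j-1}/2$ for $j\ne s$. Keep the weights $w_j$. We call this a *bit model*.

At $\epsilon=0$ the bits do not influence $\mathcal T$, which has its original law, and

$$
\mathbb E\big[\alpha_{t-1}^{a_t^i}\mid\mathcal T\big]=2^{-(t-s)}d_s^{t,i}/C_0.\tag{7}
$$

**Step 2: hiding the bit.** For a measurable $f:[0,1]\to\mathbb R/2\mathbb Z$, call $z''-f(z')\in[-1,1)$ the *offset* of $z=(z',z'')$, and read its sign as the bit. Let $E_j$ be the set of $z$ whose offset lies in

$$
\big[-\ell_j(1-\mu_j)/2,\ \ell_j(1+\mu_j)/2\big].
$$

Both endpoints have modulus in $[3/16,15/16]$. So $E_j$ has area $\ell_j$, and all these sets contain a common set of area $3/8$. Under the density $q_j\mathbf 1\{z_j\in E_j\}$, the state $x_j$ has density $q_j\ell_j$ and the bit has conditional mean $\mu_j$. For every $f$ this is an extension realizing the bit model, and it is neutral when $\epsilon=0$. The density values on its tape are functions of $\mathcal T$, so we may write $\hat g=\hat g(\mathcal T,z)$.

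Now let $f$ take independent uniform values on the dyadic intervals of length $2^{-n}$. The $NT$ coordinates $z'$ are i.i.d. uniform and independent of $\mathcal T$ and the offsets. Let $\Omega_n$ be the event that they fall in distinct intervals. On $\Omega_n$, after averaging over $f$, the coordinates $z''$ are i.i.d. uniform and independent of $\mathcal T$ and $z'$. Thus, for nonnegative or integrable $\Psi$,

$$
\mathbb E_f\,\mathbb E\big[\Psi(\mathcal T,z)\mathbf 1_{\Omega_n}\big]=\mathbb E\big[\Psi(\mathcal T,z^\circ)\mathbf 1_{\Omega_n}\big],\tag{8}
$$

where $z^\circ$ is an independent uniform array. The events $\Omega_n$ increase to an event of probability one.

Define $\bar g(\mathcal T)$ by averaging $\hat g(\mathcal T,z^\circ)$ over $z^\circ$. This function does not depend on the bit model. We use (8) three times.

- With $\Psi=\hat g^2$, validity and monotone convergence show that $\hat g(\mathcal T,z^\circ)$ is square integrable.
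- With $\Psi=\hat Z\hat g$, the contributions of $\Omega_n^c$ vanish as $n\to\infty$, by Cauchy–Schwarz and $\hat Z\le K^T$. The marginal likelihood does not depend on $f$, so $\bar g$ is unbiased on every bit model.
- With $\epsilon=0$ and $\Psi=M_T(\hat g-g)^2$, monotone convergence and Jensen's inequality give $\mathcal R(\bar g)\le\sup_{\rm neutral}\mathcal R(\hat g)$.

It remains to bound $\mathcal R(\bar g)$ from below.

**Step 3: orthogonality.** DPF is also unbiased on every bit model. The likelihood ratio of the whole particle system, bits included, relative to $\epsilon=0$ is $\prod_{j,i}\ell_j^i$. Hence

$$
\mathbb E\Big[\hat Z(\bar g-\hat g_{\rm DPF})\prod_{j,i}\ell_j^i\Big]=0
$$

for all small $\epsilon$, with the expectation taken at $\epsilon=0$. The left side is a polynomial in $\epsilon$, so all its coefficients vanish. For $J\subset\{t+1,\dots,T\}$, take the coefficient of $\epsilon_t\prod_{j\in J}\epsilon_j$ and apply (7). This gives

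$$
\mathbb E\Big[\hat Z(\bar g-\hat g_{\rm DPF})\Big(\sum_ih_t^id_s^{t,i}\Big)\prod_{j\in J}\bar h_j\Big]=0.
$$

By (6), a linear combination of these identities yields $\tilde{\mathbb E}[(\bar g-\hat g_{\rm DPF})D_T]=0$. With $e=(\bar g-g)/\sqrt T$, we conclude that

$$
\tilde{\mathbb E}e^2\ \ge\ 2\tilde{\mathbb E}[eD_T]-\tilde{\mathbb E}D_T^2\ =\ 2\tilde{\mathbb E}[m_TD_T]-\tilde{\mathbb E}D_T^2.\tag{9}
$$

**Step 4: evaluating the bound.** Condition on $\mathcal F_{t-1}^+$, and abbreviate

$$
u=u_{t-1},\quad D=D_{t-1},\quad\hat\pi^+=\hat\pi_{t-1}^+,\quad\hat\beta^+=\hat\pi^+(\beta_{t-1}).
$$

Under $\mathbb E$ the new particles are independent and the summands of $\Delta D_t$ are centered. The weighted law has conditional density $\sum_iV_t^i/(N\hat\beta^+)=1+\bar h_t/\hat\beta^+$. Its product with $m_t$ is $\sum_iV_t^iu_t^i/(N\hat\beta^+)$.

Let $\varphi=\int q_th_t^2\,dx_t=\int q_th_tV_t\,dx_t$, so that $\pi_{t-1}(\varphi)=\lambda_t$. Independence and Lemma 2 give

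$$
\begin{aligned}
N\,\tilde{\mathbb E}[\Delta D_t\mid\mathcal F_{t-1}^+]&=\hat\pi^+\big(\varphi\,(u-D)\big)/\hat\beta^+,\\
N\,\tilde{\mathbb E}[m_t\Delta D_t\mid\mathcal F_{t-1}^+]&=\hat\pi^+\big(\varphi\,u\,(u-D)\big)/\hat\beta^++O(T^{-1/2})\,\hat\pi^+(|u-D|),\\
N\,\tilde{\mathbb E}[(\Delta D_t)^2\mid\mathcal F_{t-1}^+]&=\big(1+O(N^{-1/2})\big)\,\hat\pi^+\big(\varphi\,(u-D)^2\big).
\end{aligned}
$$

For $p\ge2$, the first line bounds the norm of the drift by $C(1+\|D\|_p)/N$. The Marcinkiewicz–Zygmund inequality bounds the norm of the centered increment by $C(1+\|D\|_p)/\sqrt N$. Since $T\le\tau N$, Burkholder's inequality gives $\|D_t\|_p^2\le\frac CN\sum_{j<t}(1+\|D_j\|_p^2)$. By Gronwall's inequality,

$$
\|D_t\|_p^2\le CT/N.\tag{10}
$$

We may therefore apply Lemma 1 to the three lines. Using that $m_t$ is a martingale,

$$
\begin{aligned}
N\,\Delta\,\tilde{\mathbb E}[m_tD_t]&=\lambda_t\big(n_{t-1}-\tilde{\mathbb E}[m_{t-1}D]\big)+o(1),\\
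N\,\Delta\,\tilde{\mathbb E}D_t^2&=\lambda_t\,\tilde{\mathbb E}\big[2D(m_{t-1}-D)+n_{t-1}-2m_{t-1}D+D^2\big]+o(1)\\
&=\lambda_t\big(n_{t-1}-\tilde{\mathbb E}D^2\big)+o(1).
\end{aligned}
$$

The two moments obey the same recursion. If $F_t$ denotes either of them, then $F_0=0$ and

$$
n_t-F_t=(1-\lambda_t/N)(n_{t-1}-F_{t-1})+I_t/T+o(1/N).
$$

Hence $F_T=\mathcal L(\beta)/T+o(T/N)$ for both. Substituting in (9) gives $\mathcal R(\bar g)\ge\mathcal L(\beta)-o(T^2/N)$, and the remainder does not involve the pass. ∎

### B.4 Proof of Corollary 2

The expansion of $\mathcal L(b)$ follows by linearizing $\kappa_t(b)$.

The factor $L_t$ lies in $[1/C,C]$ and has conditional mean one and conditional variance at most $C/N$. So $\mathbb EM_T^3$ and $\mathbb EM_T^{-1}$ are at most $(1+C/N)^T\to1$. It follows that

$$
\|M_T-1\|_2^2\le\mathbb EM_T^3-1\to0,\qquad\|M_T^{-1}-1\|_2^2=\mathbb EM_T^{-1}-1\to0.
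$$

For Theorem 1, put $e=m_T-G_T$. By (4) with $p=4$,

$$
\mathbb Ee^2=\tilde{\mathbb E}[e^2/M_T]=\tilde{\mathbb E}e^2+o(T/N).
$$

For Theorem 2, Step 2 applies equally to the unweighted loss. Replace (9) by

$$
\mathbb Ee^2\ge2\mathbb E[eM_TD_T]-\mathbb E[M_T^2D_T^2]=2\tilde{\mathbb E}[m_TD_T]-\tilde{\mathbb E}[M_TD_T^2].
$$

By (10) with $p=4$, the last term is $\tilde{\mathbb E}D_T^2+o(T/N)$, and Step 4 finishes the proof. ∎
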